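\documentclass[leqno,12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\mA}{\mathbf A}
\newcommand{\K}{\mathcal K}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ah}{A^{\rm hom}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1.}}

\title{Relaxation of Multi-State Optimal Design Problems\\ with an Unconstrained Neumann Free Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

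\begin{document}
\maketitle

\begin{abstract}
We optimize the shape of a body together with the arrangement of two isotropic conductors in it. The body obeys any number of stationary diffusion equations with a positive absorption coefficient, and its free boundary is insulated. The amounts of the materials are prescribed, but no uniform regularity or topological bound is imposed on the shape.

In every dimension $d\ge3$ we determine all limits of the joint distribution of position, phase and state. They are the solutions of a linear equation for measures that satisfy a pointwise constraint, given by a periodic cell problem for interpenetrating conductors. This yields the exact relaxation of integral costs depending on position, phase and state. For prisms with data independent of the height, the optimal value is that of an explicit linear semidefinite program. In general the set of limits is not convex, already for two states in three dimensions.
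\end{abstract}

\section{Introduction}

An optimal design problem asks for the body, and the arrangement of materials in it, that minimizes a cost computed from a boundary value problem. Minimizing sequences usually develop microstructure. One can forbid this by a geometric constraint, or one can describe the limits and admit them as generalized designs. The second route is called relaxation.

Two relaxations are classical. For two conductors in a fixed domain the limits are composites \cite{MT,All02}, whose effective tensors are characterized pointwise by periodic cell problems \cite{Rai}. For a varying domain with a Dirichlet condition the limits are capacitary measures \cite{BDM}.

Less is known for a Neumann condition, which is the usual model of a hole. Existence results for general costs rely on the uniform cone condition \cite{Ch} or, in the plane, on a bound for the number of holes \cite{CD,BB}. Without such constraints, compliance has been treated by homogenization \cite{ABFJ} and in the limit of vanishing volume \cite{BIR,AIR}. A general cost requires a description of all limit states, and we know of no such description in the literature.

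Erceg, Kun\v stek and Vrdoljak \cite{EKV} recently combined the two routes for multi-state problems. They relax the arrangement of the materials and keep the domain in a class with the $\eps$-cone property. For a Neumann free boundary that property supplies uniform extension operators and a uniform Poincar\'e inequality. Our aim is to remove it.

The obstacle is that a limit of states need not be a function. Finely interlaced parts of a body can be almost insulated from each other and carry different temperatures. We call such parts \emph{sheets}. Domains with finitely many weakly connected sheets lead to coupled systems, as Khruslov discovered (see \cite{MK}). Along an arbitrary sequence of designs, however, the number of sheets is unbounded, and they may split and merge.

We therefore record the joint distribution of the position and the state. Such occupation measures are used to construct convex relaxations on a fixed domain, which can have a gap for vector-valued states \cite{KR}. The closure theorem nearest to ours in spirit is due to Camar-Eddine and Seppecher \cite{CS}. It describes all limits of diffusion functionals in three dimensions when the conductivity is unrestricted. In our problem conduction costs volume, and the sheets compete for space.

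Let us state the problem. Fix a design region $D\subset\R^d$ and a part $\Gamma_0$ of its boundary. A \emph{classical design} is a connected Lipschitz open set $\Omega\subset D$ with $\Gamma_0\subset\partial\Omega$, together with a measurable conductivity $a:\Omega\to\{\alpha,\beta\}$ such that
\[
|\{a=\alpha\}|=q_\alpha,\qquad |\{a=\beta\}|=q_\beta .
\]
Its state $u=(u_1,\dots,u_m)\in H^1(\Omega;\R^m)$ solves
\begin{equation}\label{state}
\left\{\begin{array}{cl}
-\dv(a\nabla u_i)+\lambda u_i=f_i&\text{in }\Omega,\\
u_i=h_i&\text{on }\Gamma_0,\\
a\nabla u_i\cdot n=0&\text{on }\partial\Omega\setminus\Gamma_0 .
\end{array}\right.
\end{equation}
The task is to minimize
\begin{equation}\label{cost}
\mathcal I(\Omega,a)=\int_\Omega g_{a(x)}(x,u(x))\,dx .
\end{equation}
Unlike \cite{EKV}, we assume $\lambda>0$, as is customary for Neumann problems on arbitrary domains \cite{BB}. This keeps the states bounded in the absence of a uniform Poincar\'e inequality.

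Our main result, Theorem \ref{main}, gives the exact relaxation of this problem for every $m\ge1$, every $d\ge3$ and all prescribed volumes that leave some void. The relaxed state equation is linear. The only nonlinear condition is local in $x$: the sheets present at a point must fit together in one periodic cell. As with the G-closure of several phases, this condition is given by a cell problem and not, in general, by a closed formula. We do not treat $\lambda=0$ or $d=2$.

Section \ref{sec:relax} defines relaxed designs and proves the theorem. Section \ref{sec:ex} contains two applications. The first reduces the problem in a prism, with data independent of the height, to a convex one. The second shows that the set of relaxed designs need not be convex when $d=3$ and $m=2$.

\section{Relaxation}\label{sec:relax}

\subsection{Preparation}

We make the following assumptions.
\begin{itemize}
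\item[(A1)] $d\ge3$ and $m\ge1$. The set $D\subset\R^d$ is a bounded smooth domain, or a Cartesian product of such domains. The set $\Gamma_0\subset\partial D$ is relatively open, possibly empty, with Lipschitz relative boundary.
\item[(A2)] $0<\alpha<\beta$, $\lambda>0$, $q_\alpha,q_\beta>0$ and $q_\alpha+q_\beta<|D|$.
\item[(A3)] $f\in L^\infty(D;\R^m)$ and $h\in C^1(\overline D;\R^m)$.
\item[(A4)] $g_\alpha,g_\beta$ are Carath\'eodory functions, and $\sup_{|u|\le r}|g_\gamma(\cdot,u)|\in L^1(D)$ for every $r$ and $\gamma\in\{\alpha,\beta\}$.
\end{itemize}
Let $H^1_{\Gamma_0}$ be the space of functions in $H^1(D;\R^m)$ with zero trace on $\Gamma_0$. Smooth functions vanishing near $\overline{\Gamma_0}$ are dense in it \cite{Ber}. Gradients of $\R^m$-valued functions are matrices with $m$ rows.

Choose $R$ bounding all $|h_i|$ and $|f_i|/\lambda$. By the maximum principle, all states take values in $Q=[-R,R]^m$. Put
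\[
Z=\overline D\times Q,\qquad \Sigma=\{(x,h(x)):x\in\overline{\Gamma_0}\}.
\]
The \emph{distribution} of a design is the pair of measures $(\rho_\alpha,\rho_\beta)$ on $Z$ given by
\[
\int\varphi\,d\rho_\gamma=\int_{\{a=\gamma\}}\varphi(x,u(x))\,dx .
\]
We always write $\rho=\rho_\alpha+\rho_\beta$, and convergence of distributions means weak convergence of measures. The cost \eqref{cost} equals
\[
\mathcal J(\rho_\alpha,\rho_\beta)=\int g_\alpha\,d\rho_\alpha+\int g_\beta\,d\rho_\beta .
\]
The $x$-marginal of $\rho$ is at most Lebesgue measure. By the Scorza Dragoni theorem, integrals of functions as in (A4) are therefore continuous under this convergence.

For a bounded function $b\ge0$ on the torus $\T=\R^d/\Z^d$, define the symmetric matrix $\Ah(b)$ by
\[
\Ah(b)\zeta\cdot\zeta=\inf_{w\in C^\infty(\T)}\int_\T b\,|\zeta+\nabla w|^2\,dy .
\]
It is monotone, positively homogeneous and superadditive in $b$.

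A \emph{layout} with $N$ sheets in a set $X$ is a family of disjoint measurable sets $E_j^\gamma\subset X$, where $1\le j\le N$ and $\gamma\in\{\alpha,\beta\}$. The rest of $X$ is void. The conductivity of sheet $j$ is $a_j=\alpha1_{E_j^\alpha}+\beta1_{E_j^\beta}$.

\begin{definition}
The set $\K_N$ consists of all tuples $(\theta_j^\alpha,\theta_j^\beta,A_j)_{j\le N}$, with symmetric $A_j\ge0$, that have the following property. For every $\tau>0$ there is a layout in $\T$ such that, for all $j$ and $\gamma$,
\[
\bigl||E_j^\gamma|-\theta_j^\gamma\bigr|\le\tau,\qquad A_j\le\Ah(a_j+\tau).
\]
\end{definition}

Since $\Ah(a_j+\tau)+\tau I\le\Ah(a_j+2\tau)$, the set $\K_N$ is closed. A tuple remains in $\K_N$ when its tensors are decreased. Every tuple in $\K_N$ satisfies
\begin{equation}\label{wiener}
\theta_j^\gamma\ge0,\qquad\sum_{j,\gamma}\theta_j^\gamma\le1,\qquad A_j\le\kappa_jI,\quad\text{where }\kappa_j=\alpha\theta_j^\alpha+\beta\theta_j^\beta .
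\end{equation}
Conversely, parallel layers show that for any such fractions and any coordinate vector $e_i$,
\begin{equation}\label{layers}
\bigl(\theta_j^\alpha,\theta_j^\beta,\kappa_j(I-e_i\otimes e_i)\bigr)_{j\le N}\in\K_N .
\end{equation}

\begin{definition}\label{def:rel}
A \emph{relaxed design} is a pair of nonnegative measures $\rho_\gamma=dx\otimes\rho_{\gamma,x}$ on $Z$, of masses $q_\gamma$, for which there is a finite measure
\[
\begin{pmatrix}\mA&\sigma^T\\ \sigma&e\end{pmatrix}
\]
on $Z$ with values in the positive semidefinite matrices of order $d+m$, satisfying the following two conditions.
\begin{itemize}
\item[(R1)] For every $\varphi\in C^1(\R^{d+m};\R^m)$ that vanishes near $\Sigma$,
\[
\int\nabla_x\varphi:d\sigma+\int\nabla_u\varphi:de=\int(f(x)-\lambda u)\cdot\varphi\,d\rho .
\]
\item[(R2)] $\mA=dx\otimes\mA_x$, and for almost every $x$, all $N$ and all disjoint Borel sets $B_1,\dots,B_N\subset Q$,
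\[
\bigl(\rho_{\alpha,x}(B_j),\rho_{\beta,x}(B_j),\mA_x(B_j)\bigr)_{j\le N}\in\K_N .
\]
\end{itemize}
\end{definition}

One should think of $\mA$, $\sigma$ and $e$ as the conductivity, the flux and the dissipation, each sorted by the value of the state. The dissipation may be singular. This accounts for contact resistances and for heat exchange between sheets.

By \eqref{wiener} we have $\mA\le\beta\rho I$. Hence $\sigma=S\rho$ for some $S\in L^2(\rho)$, and $\rho$, $\mA$ and $\sigma$ do not charge $\Sigma$. We may delete the part of $e$ on $\Sigma$, and we always do so. A cut-off argument then extends (R1) to all $C^1$ functions that vanish on $\Sigma$.

\begin{theorem}\label{main}
Assume {\rm(A1)--(A3)}. A pair of measures is a limit of distributions of classical designs if and only if it is a relaxed design.

If {\rm(A4)} also holds, then $\mathcal J$ attains its minimum over relaxed designs, and this minimum equals the infimum of $\mathcal I$ over classical designs. The minimizers are exactly the cluster points of the distributions of minimizing sequences.
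\end{theorem}

The second part follows from the first by compactness and the continuity of $\mathcal J$.

\begin{remark}
Every Lipschitz domain has the $\eps$-cone property for all small $\eps$. The infimum of $\mathcal I$ under the $\eps$-cone constraint therefore converges to $\min\mathcal J$ as $\eps\to0$. Admitting composites inside $\Omega$, as in \cite{EKV}, changes nothing, since they are limits of classical designs on the same domain.
\end{remark}

We use two known results from homogenization. For $\tau>0$, let $\G_N^\tau$ be the closure of the set of tuples $(|E_j^\alpha|,|E_j^\beta|,\Ah(a_j+\tau))_{j\le N}$ arising from layouts in $\T$.
\begin{itemize}
\item[(H1)] A measurable field $(\theta_j^\alpha,\theta_j^\beta,A_j)_{j\le N}$ on $D$ takes values in $\G_N^\tau$ almost everywhere if and only if there are layouts in $D$ whose indicator functions converge weakly-$*$ to $\theta_j^\gamma$ and for which $a_j^n+\tau$ H-converges to $A_j$ for every $j$.
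\item[(H2)] Let $Y\subset\R^d$ be a connected, periodic, Lipschitz open set. Then $\Ah(1_Y)>0$. If $O$ is bounded and open and $v_\ell$ is bounded in $H^1(O\cap\ell Y)$ as $\ell\to0$, then along a subsequence the zero extensions two-scale converge to $v(x)1_Y(y)$ with $v\in H^1(O)$, and
\[
\liminf\int_{O\cap\ell Y}|\nabla v_\ell|^2\ge\int_O\Ah(1_Y)\nabla v\cdot\nabla v .
\]
\end{itemize}
Statement (H1) is the local character of the G-closure, applied to a diagonal system with $2N+1$ phases; see \cite{Rai} and \cite[Theorems 1.3.23 and 2.1.2]{All02}. It implies that $\G_N^\tau$ is stable under periodic mixing and under lamination. For (H2) see \cite[Theorem 2.9]{All92} and \cite{ACDP}.

\subsection{Limits of classical designs}

\begin{proof}[Proof of necessity in Theorem \ref{main}]
Let the distributions of $(\Omega_n,a_n)$ converge to $(\rho_\alpha,\rho_\beta)$, and let $u_n$ be the states.

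\step{I} Testing \eqref{state} with $u_n-h$ bounds $\int_{\Omega_n}|\nabla u_n|^2$. Push the measures $a_n\nabla u_n\,dx$ and $a_n\nabla u_n\nabla u_n^T\,dx$ on $\Omega_n$ forward by $x\mapsto(x,u_n(x))$. Along a subsequence they converge to measures $\sigma$ and $e$. Testing with $\varphi(x,u_n(x))$ gives (R1).

The block matrix with entries $\beta\rho I$, $\sigma$, $e$ is positive semidefinite. Define
\begin{equation}\label{Amin}
\mA=\sigma^Te^+\sigma ,
\end{equation}
where $e^+$ is the pseudoinverse and the formula is applied to densities with respect to $\rho+\tr e$. By the Schur complement criterion, $\mA$ is the smallest upper left block that makes the matrix positive semidefinite. In particular $\mA\le\beta\rho I$.

\step{II} Let $\mathcal B$ be a countable algebra that generates the Borel sets of $\R^m$ and whose members satisfy $\rho(\overline D\times\partial B)=0$. Fix disjoint $B_1,\dots,B_N\in\mathcal B$ and $\tau>0$. Consider the layouts
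\[
E_j^{\gamma,n}=\{x\in\Omega_n:a_n(x)=\gamma,\ u_n(x)\in B_j\}.
\]
Their indicator functions converge weakly-$*$ to $\rho_{\gamma,x}(B_j)$. Along a subsequence, $a_j^n+\tau$ H-converges to some $A_j^\tau$ for each $j$. We claim that
\begin{equation}\label{dom}
\mA_x(B_j)\le A_j^\tau(x)\quad\text{for almost every }x .
\end{equation}

Let $\Phi_n\in H^1(D;\R^d)$ solve $\dv((a_j^n+\tau)\nabla\Phi_n)=\dv A_j^\tau$, with $\Phi_n=x$ on $\partial D$. Then $\Phi_n\rightharpoonup x$ in $H^1$, and the convergence is locally uniform by De Giorgi's estimate. The div-curl lemma gives
\[
(a_j^n+\tau)\nabla\Phi_n\nabla\Phi_n^T\rightharpoonup A_j^\tau\quad\text{in }\mathcal D'(D).
\]
For $\psi\in C_c^1(D\times\operatorname{int}B_j)$, test \eqref{state} with the components of $\psi(x,u_n)(\Phi_n-x)$. All terms containing the factor $\Phi_n-x$ tend to zero, so
\[
\int_{\Omega_n}\psi(x,u_n)\,a_n\nabla u_n(\nabla\Phi_n-I)^T\,dx\to0 .
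\]
Now push forward the positive semidefinite density
\[
a_j^n\begin{pmatrix}\nabla\Phi_n\\ \nabla u_n\end{pmatrix}\begin{pmatrix}\nabla\Phi_n\\ \nabla u_n\end{pmatrix}^T
\]
by $x\mapsto(x,u_n(x))$. On $D\times\operatorname{int}B_j$, any limit has blocks $\mA'$, $\sigma$, $e$, where the $x$-marginal of $\mA'$ is at most $A_j^\tau\,dx$. Minimality gives $\mA\le\mA'$ there, which proves \eqref{dom}.

\step{III} By (H1) and \eqref{dom}, the tuple in (R2) is dominated, for almost every $x$, by an element of $\G_N^\tau$ with the same fractions. This holds simultaneously for all rational $\tau>0$ and all finite families in $\mathcal B$. The inequality $\Ah(a_j+\tau)+\tau I\le\Ah(a_j+2\tau)$ then places these tuples in $\K_N$. Finally, disjoint Borel sets can be approximated in $\rho_x$-measure by disjoint members of $\mathcal B$. Since $\K_N$ is closed, (R2) follows.
\end{proof}

\subsection{Systems of sheets}

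To prove sufficiency we first build designs with finitely many sheets.

An \emph{open design} is any open set $O\subset D$ containing $D\cap\{\dist(\cdot,\Gamma_0)<r\}$ for some $r>0$, with a measurable $a:O\to\{\alpha,\beta\}$. No volume constraint is imposed. Its state minimizes the energy $\int_O a|\nabla u|^2+\lambda|u|^2-2f\cdot u$ subject to $u=h$ on $\Gamma_0$.

A \emph{system} with $N$ sheets consists of the following bounded measurable coefficients on $D$:
\begin{itemize}
\item fractions $\theta_j^\gamma\ge0$, with $\theta_j=\theta_j^\alpha+\theta_j^\beta$ bounded away from zero;
\item uniformly elliptic symmetric tensors $A_j$;
\item couplings $c_{jk}\ge0$ for $j<k$.
\end{itemize}
Its solution $w=(w_j)\in H^1(D;\R^m)^N$ minimizes
\begin{equation}\label{sys}
\sum_j\int_D\Bigl(\nabla w_jA_j:\nabla w_j+\theta_j\bigl(\lambda|w_j|^2-2f\cdot w_j\bigr)\Bigr)dx+\sum_{j<k}\int_Dc_{jk}|w_j-w_k|^2\,dx
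\end{equation}
subject to $w_1=h$ on $\Gamma_0$. Its distribution is defined by $\int\varphi\,d\rho_\gamma=\sum_j\int_D\theta_j^\gamma\varphi(x,w_j)\,dx$.

We call a system \emph{attainable} if its distribution is a limit of distributions of open designs. Suppose that, under uniform upper and lower bounds, the tensors H-converge and the other coefficients converge weakly-$*$. Then the solutions converge in $L^2$, and the distributions converge too. Thus \emph{attainability passes to such limits}.

The next lemma uses a construction of Khruslov's type \cite{MK}.

\begin{lemma}\label{interlace}
For each $N$ there is a sequence $\tau\to0$, and there are numbers $\omega_\tau\to0$, with the following property. Given any layout in $D$ and any couplings, some attainable system has these couplings and satisfies
\[
(1-\omega_\tau)(a_j+\tau)I\le A_j\le(1+\omega_\tau)(a_j+\tau)I,\qquad|\theta_j^\gamma-1_{E_j^\gamma}|\le\omega_\tau .
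\]
Moreover, $\theta_j$ has a positive lower bound depending only on $\tau$ and $N$.
\end{lemma}

\begin{proof}
\step{I} Let $L_j$ be the periodic grid of lines parallel to the axes through the point $\frac j{N+1}(1,\dots,1)$. Since $d\ge3$, these grids are disjoint. For $j<k$ choose a segment from $L_j$ to $L_k$. We may take the segments and their periodic copies pairwise disjoint, meeting the grids only at their endpoints.

For small $r$, let $Y_j$ be the $r$-neighbourhood of $L_j$. Let $Y_j'$ be the union of $Y_j$ and the set of points at distance more than $2r$ from all other grids and all segments. Both sets are connected, periodic and Lipschitz.

By cubic symmetry, $\beta\Ah(1_{Y_j})=\tau I$ for a number $\tau=\tau(r)>0$, which tends to zero with $r$. Functions extend across the thin removed cylinders with a uniform bound on the gradient norm. Hence $\Ah(1_{Y_j'})\to I$ as $r\to0$.

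Consider the system with
\[
A_j=\gamma\Ah(1_{Y_j'}),\quad\theta_j^\gamma=|Y_j'|\quad\text{on }E_j^\gamma,\qquad
A_j=\tau I,\quad\theta_j^\beta=|Y_j|\quad\text{elsewhere},
\]
where volumes are taken per cell and the unlisted fractions are zero. It satisfies the stated bounds, and we show that it is attainable. By passing to limits, we may assume that the couplings are continuous and that the sets $E_j^\gamma$ are finite unions of open cubes whose closures are disjoint and contained in $D$.

\step{II} For small $\ell$, let sheet $j$ consist of $E_j^\gamma\cap\ell Y_j'$, made of phase $\gamma$, and of the rest of $D\cap\ell Y_j$, made of phase $\beta$. Add the collar $D\cap\{\dist(\cdot,\Gamma_0)<\ell\}$, of phase $\beta$, to sheet $1$, and remove its closure from the other sheets. The sheets are disjoint.

In each period cell lying well inside $D$, with centre $x_z$, join sheets $j$ and $k$ by a cylinder of phase $\beta$ around the scaled segment. Its radius $\ell s$ is determined by
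\begin{equation}\label{bridge}
\beta\,|B^{d-1}_s|/l_{jk}=\ell^2c_{jk}(x_z).
\end{equation}
Here $B_s^{d-1}$ is a $(d-1)$-dimensional ball of radius $s$, and $l_{jk}$ is the length of the segment outside $Y_j\cup Y_k$. Thus $s\to0$ uniformly. We obtain an open design $O_\ell$, with state $u_\ell$ and energy $\mathcal E_\ell$.

\step{III} Apply (H2) to $u_\ell$ on sheet $j$. This gives a limit $v_j\in H^1(D;\R^m)$. Applying it separately in the cubes and outside them gives the lower bound by the $j$-th term of \eqref{sys}. Extending $u_\ell-h$ by zero across $\Gamma_0$ along sheet $1$ shows that $v_1=h$ on $\Gamma_0$.

Next consider a cylinder. Take two cross-sections, at distance $O(\ell s)$ from the two sheets. By Jensen's inequality and \eqref{bridge}, the energy between them is at least $(1-o(1))\ell^dc_{jk}(x_z)$ times the squared difference of the means of $u_\ell$ on them.

Fix a ball in $Y_j$ near the end of the segment. A chain of dyadic balls and Poincar\'e's inequality compare the mean over the scaled ball with the mean over the adjacent cross-section. Their squared difference is at most $C(\ell s)^{2-d}\int|\nabla u_\ell|^2$, where the integral is over a neighbourhood of size $C\ell$. After multiplication by $\ell^dc_{jk}(x_z)$, this error is at most $Cs\int|\nabla u_\ell|^2$, so the sum of all errors vanishes.

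The ball means, viewed as piecewise constant functions, converge weakly to $v_j$. The cylinders therefore contribute at least $\int c_{jk}|v_j-v_k|^2$ in the limit. We conclude that $\liminf\mathcal E_\ell(u_\ell)$ is at least the minimum of \eqref{sys}.

For the upper bound, approximate the solution $w$ in $H^1$ by $C^1$ functions $w_j'$, with $w_1'=h$ near $\overline{\Gamma_0}$. On sheet $j$ put $W_\ell=w_j'(x)+\ell w_j''(x,x/\ell)$, with a smooth, almost optimal corrector supported away from $\partial D$ and the faces of the cubes. Between the two cross-sections of each cylinder, interpolate linearly along the axis. By \eqref{bridge}, $\lim\mathcal E_\ell(W_\ell)$ is as close as we wish to the minimum of \eqref{sys}.

Finally,
\[
\lambda\|W_\ell-u_\ell\|_{L^2(O_\ell)}^2\le\mathcal E_\ell(W_\ell)-\mathcal E_\ell(u_\ell).
\]
Hence the distributions of $O_\ell$ converge to that of the system.
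\end{proof}

We can now realize any field with values in $\K_N$, after a small change. It is essential that the size of the change does not depend on $N$.

\begin{prop}\label{attain}
There is a function $\omega(\eps)\to0$ as $\eps\to0$, depending only on $d$, such that the following holds for small $\eps$. Let $(\theta_j^\alpha,\theta_j^\beta,A_j)_{j\le N}$ be a measurable field on $D$ with values in $\K_N$. Let $\tau_j$ be measurable functions, bounded away from zero, with $\sum_j\tau_j\le\beta\eps$. Then for any couplings the system with
\begin{equation}\label{hat}
\hat A_j=(1-\omega(\eps))A_j+\tau_jI,\qquad
\hat\theta_j^\alpha=(1-d\eps)\theta_j^\alpha,\qquad
\hat\theta_j^\beta=(1-d\eps)\theta_j^\beta+d\tau_j/\beta
\end{equation}
is attainable.
\end{prop}

\begin{proof}
In the first two steps we work at a fixed point $x$.

\step{I} Choose $d$ disjoint tubes in $\T$, parallel to the $d$ axes, each of volume $\eps$. Their complement $Y$ satisfies $\Ah(1_Y)\ge(1-\omega(\eps))I$ with $\omega(\eps)\to0$. In each tube place $N$ disjoint parallel strands of volumes $\tau_j/\beta$. Make strand $j$ of phase $\beta$ and assign it to sheet $j$. Leave the rest of the tubes void.

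Fill $Y$ with phase $\gamma$ assigned to a sheet $k$, or leave it void. This gives $2N+1$ elements of $\G_N^\tau$. By superadditivity, the tensor of sheet $j$ in such an element is at least $((1-\omega)\gamma\delta_{jk}+\tau+\tau_j)I$, where $\gamma=0$ in the void case.

Mix these elements according to the layout provided by the definition of $\K_N$. We obtain an element of $\G_N^\tau$ whose fractions are within $\tau$ of $\hat\theta_j^\gamma$. Its tensors are at least
\[
(1-\omega)\Ah(a_j+\tau)+\tau_jI\ge\hat A_j .
\]

\step{II} Along a subsequence of any given sequence $\tau\to0$, these tensors converge to some $A_j'\ge\hat A_j>0$. We lower them to $\hat A_j$.

Emptying sheet $j$ gives another element of $\G_N^\tau$, in which that sheet has tensor $\tau I$ and all other sheets are unchanged. Laminate the two elements with unit normal $n$, giving the new one the proportion $c\tau$. The other sheets are unaffected, and the limit fractions stay the same. By the lamination formula, the quadratic form of sheet $j$ converges to
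\[
\min_{t\in\R}\bigl\{A_j'(\zeta-tn)\cdot(\zeta-tn)+t^2/c\bigr\}=\bigl((A_j')^{-1}+c\,n\otimes n\bigr)^{-1}\zeta\cdot\zeta .
\]
The matrix $\hat A_j^{-1}-(A_j')^{-1}$ is a sum of at most $d$ terms $c\,n\otimes n$ with $c>0$. After finitely many laminations we thus have elements of $\G_N^\tau$ converging to \eqref{hat}.

\step{III} Approximating almost everywhere, we may assume that the given field and the $\tau_j$ take finitely many values. Take $\tau$ along the sequence of Lemma \ref{interlace}. By Step II and after extracting a subsequence, there are fields with values in $\G_N^\tau$ that converge uniformly to \eqref{hat}.

By (H1), each of these fields is a limit of layouts in $D$. Apply Lemma \ref{interlace} to those layouts and pass to an H-convergent subsequence. Since H-convergence preserves order, we get an attainable system whose coefficients differ from the field by $O(\omega_\tau)$. Now let $\tau\to0$.
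\end{proof}

\subsection{Recovery of relaxed designs}

It remains to cut a relaxed design into finitely many sheets. We cannot mollify it, because (R2) is not a convex condition. Nor can we simply round the values of $u$, because a sheet carries flux only if its temperature varies. We therefore slice along graphs tangent to the flux, and treat the remaining dissipation as a network of resistors.

Two devices come from the theory of currents \cite[Chapter 4]{Fed}: approximation of measurable multipliers by smooth ones, and averaging over the position of a grid. The resistors are produced by the differentiation formula for box splines \cite{BHR}.

\begin{proof}[Proof of sufficiency in Theorem \ref{main}]
Fix a relaxed design. Decreasing $\mA$ preserves (R2), so we may assume \eqref{Amin}. Recall that $\sigma=S\rho$ with $S\in L^2(\rho)$.

\step{I} There are Borel matrix fields $\xi$ and $M$ on $Z$ such that
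\begin{equation}\label{split}
\sigma=\xi\mA,\qquad M\sigma=\sigma,\qquad Me=\sigma\xi^T,\qquad e^v:=e-\sigma\xi^T\ge0 .
\end{equation}
To see this, identify the measures with their densities with respect to $\rho+\tr e$. Put $X=e^{1/2}$ and $Y=\sigma^TX^+$, so that $\sigma=XY^T$ and $\mA=YY^T$. The orthogonal projection $P=Y^+Y$ has its range in that of $X$. The choices $\xi=XY^+$ and $M=XPX^+$ give \eqref{split}, with $\sigma\xi^T=XPX$.

In particular $\xi\mA\xi^T\le e$, so $\xi$ is square integrable with respect to $\mA$.

\step{II} Fix a small $\eps>0$. Below, $C$ depends only on the data and the relaxed design. The constant $C'$ may also depend on every choice made before the grid size $\eta$.

Choose a finite Borel partition $(Z_b)$ of $Z$ and constant matrices $\xi_b$ such that
\begin{equation}\label{slopes}
\sum_b\int_{Z_b}\tr\bigl((\xi-\xi_b)\,d\mA\,(\xi-\xi_b)^T\bigr)\le\eps^2 .
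\end{equation}
By the Cauchy--Schwarz inequality, $\sum_b|\sigma(\xi-\xi_b)^T|(Z_b)\le C\eps$.

The matrices $\nu\otimes\nu$, $\nu\in\Z^m$, generate a dense subcone of the positive semidefinite matrices. Hence there are a finite set $\mathcal N\subset\Z^m\setminus\{0\}$, containing the coordinate vectors, and measures $c_\nu\ge0$ with
\begin{equation}\label{res}
\Bigl|e^v-\sum_{\nu\in\mathcal N}\nu\otimes\nu\,c_\nu\Bigr|(Z)\le\eps .
\end{equation}

Let $K=[-\frac12,\frac12)^m$, and let $\Lambda$ be a mollification of $1_K$ at a scale $\varrho<\frac12$. Let $\Lambda^*$ be the convolution of $\Lambda$ with the uniform probability measures on all the segments $[0,\nu]$, $\nu\in\mathcal N$. Let $\Lambda^\nu$ be the same convolution with the segment $[0,\nu]$ omitted. The integer translates of each of these kernels sum to one, and
\begin{equation}\label{box}
\partial_\nu\Lambda^*(y)=\Lambda^\nu(y)-\Lambda^\nu(y-\nu).
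\end{equation}

Given $\eta>0$ and offsets $o_b\in K$, we introduce three kinds of sheets. Each sheet has a temperature $U_j$, a kernel $\Lambda_j$ and a set $B_j\subset Z$.
\begin{itemize}
\item A \emph{plate} $j=(b,v)$, where $v\in\eta(\Z^m+o_b)$, has
\[
U_j=v+\xi_bx,\qquad\Lambda_j=\Lambda\Bigl(\frac{u-U_j(x)}\eta\Bigr),\qquad B_j=\{(x,u)\in Z_b:u-U_j(x)\in\eta K\}.
\]
\item A \emph{node} $j=p\in\eta\Z^m$ has $U_j=p$, $\Lambda_j=\Lambda^*((u-p)/\eta)$ and $B_j=\emptyset$.
\item The \emph{boundary sheet} $j=1$ has $U_1=h$, $\Lambda_1=1$ and $B_1=\emptyset$.
\end{itemize}
We retain the plates whose kernels meet $Z$ and the nodes within a sufficiently large multiple of $\eta$ from $Q$. Let $N$ be the total number of sheets.

The sets $B_j$ partition $Z$. Writing $B_j(x)$ for their sections, put
\[
\theta_j^\gamma=\rho_{\gamma,x}(B_j(x)),\qquad A_j=\mA_x(B_j(x)),\qquad\sigma_j=\int_{B_j(x)}S\,d\rho_x .
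\]
By (R2), the field $(\theta_j^\alpha,\theta_j^\beta,A_j)_j$ takes values in $\K_N$.

Let $m_j(x)=\rho_x(\supp\Lambda_j(x,\cdot))$. Bounded overlap gives $\sum_jm_j\le C_1$, where $C_1$ does not depend on $\varrho$, $\eta$ or the offsets. Choose $\eps_1>0$ with
\begin{equation}\label{e1}
\eps_1\bigl(1+\max_b|\xi_b|^2\bigr)\le\eps^2,\qquad\eps_1|D|<\beta\eps q_\beta,
\end{equation}
and put
\[
\tau_j=\frac{\eps_1m_j}{2C_1}+\frac{\eps_1}{2N}.
\]
Then $\sum_j\tau_j\le\eps_1\le\beta\eps$.

Next we choose the multipliers. Let $0\le\chi\le1$ be smooth, equal to one near $\Sigma$, supported within distance $\delta$ of $\Sigma$, and such that $|\nabla\chi|\le C/\delta$. Let $N_b$ be smooth matrix fields that vanish near $\Sigma$, and put $N_*=(1-\chi)I-\sum_bN_b$.

Truncate $1_{Z_b}M$ where $|M|$ is large, and approximate the result in $L^2(|S|^2\rho+\tr e)$. This measure does not charge $\Sigma$. In view of \eqref{split}, we can thus make
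\[
\int|(N_b-1_{Z_b})S|^2\,d\rho\qquad\text{and}\qquad|N_be-1_{Z_b}\sigma\xi^T|(Z)
\]
arbitrarily small. Taking $\delta$ small as well, we arrange that
\begin{equation}\label{mult}
\sum_b|N_b(e-\sigma\xi_b^T)|(Z)+|N_*e-e^v|(Z)+(|\sigma|+|e|)(\supp\chi)\le C\eps .
\end{equation}
We can also make $\int(|\chi S|^2+|N_*S|^2)\,d\rho$ as small as we wish.

Define the fluxes
\[
F_{(b,v)}=\int\Lambda_{(b,v)}N_bS\,d\rho_x,\qquad F_p=\int\Lambda_pN_*S\,d\rho_x,\qquad F_1=\int\chi S\,d\rho_x .
\]
The periodic functions
\[
G=\sum_{k\in\Z^m}|\nabla\Lambda(\cdot-k)|,\qquad G'=\sum_{k\in\Z^m}|(\Lambda-1_K)(\cdot-k)|^2
\]
have means at most $C$ and $C\varrho$, respectively. Write $y_b=(u-\xi_bx)/\eta-o_b$. By Fubini's theorem, for every $\eta$ we can choose $o_b$ so that
\begin{equation}\label{offs}
\int G(y_b)\,d|N_b(e-\sigma\xi_b^T)|\le C|N_b(e-\sigma\xi_b^T)|(Z),\qquad\int G'(y_b)|S|^2\,d\rho\le C\varrho .
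\end{equation}
The Cauchy--Schwarz inequality now gives
\[
\sum_j\int_D\frac{|F_j-\sigma_j|^2}{\tau_j}\,dx\le\frac{CC_1}{\eps_1}\Bigl(\sum_b\Bigl(\varrho+\int|(N_b-1_{Z_b})S|^2d\rho\Bigr)+\int(|\chi S|^2+|N_*S|^2)\,d\rho\Bigr).
\]
We fix $\varrho$, $\delta$ and the $N_b$, all independently of $\eta$, so that \eqref{mult} holds and
\begin{equation}\label{flux}
\sum_j\int_D\frac{|F_j-\sigma_j|^2}{\tau_j}\,dx\le\eps^2 .
\end{equation}

\step{III} Let $(\varphi_j)$ be a family of smooth $\R^m$-valued functions of $x$. An \emph{exchange term} is an expression
\[
\sum_{j<k}\int(\varphi_j-\varphi_k)\cdot d\mu_{jk},
\]
where the $\mu_{jk}$ are vector measures on $\overline D$. Its \emph{cost} is $\sum_{j<k}\int|U_j-U_k|\,d|\mu_{jk}|$.

We shall use the following observation. Suppose that $\sum_jz_j(x,u)=0$, and that $z_j(x,u)\ne0$ only where $|U_j(x)-u|\le l$. Then, for any finite measure $\pi$ on $Z$, the expression $\int\sum_jz_j\cdot\varphi_j\,d\pi$ is an exchange term of cost at most $2l\int\sum_j|z_j|\,d\pi$. Indeed, at each point one may subtract from all the $\varphi_j$ one of those that occur.

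Assume that $\varphi_1$ vanishes near $\overline{\Gamma_0}$. Put $\varphi^b=\sum_v\Lambda_{(b,v)}\varphi_{(b,v)}$ and $\varphi^*=\sum_p\Lambda_p\varphi_p$. The function
\[
\varphi=\chi\varphi_1+\sum_bN_b^T\varphi^b+N_*^T\varphi^*
=\varphi^*+\chi(\varphi_1-\varphi^*)+\sum_bN_b^T(\varphi^b-\varphi^*)
\]
vanishes near $\Sigma$, so we may insert it in (R1). We sort the terms on the left according to the factor that is differentiated.

\begin{itemize}
\item[i)] Derivatives of the $\varphi_j$ give $\sum_j\int_DF_j:\nabla\varphi_j\,dx$.

\item[ii)] Derivatives of the plate kernels give
\[
\frac1\eta\sum_{b,v}\int\varphi_{(b,v)}\cdot\Bigl[N_b\,d(e-\sigma\xi_b^T)\,(\nabla\Lambda)\Bigl(\frac{u-U_{(b,v)}}\eta\Bigr)\Bigr].
\]
The gradients sum to zero over $v$. By \eqref{mult} and \eqref{offs}, this is an exchange term of cost at most $C\eps$.

\item[iii)] Derivatives of the node kernels give $\int\nabla_u\varphi^*:N_*\,de$. By \eqref{box},
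\[
\partial_\nu\varphi^*=\frac1\eta\sum_p\Lambda^\nu\Bigl(\frac{u-p}\eta\Bigr)(\varphi_p-\varphi_{p-\eta\nu}),\qquad\nu=\frac{U_p-U_{p-\eta\nu}}\eta .
\]
Thus the part $\sum_\nu\nu\otimes\nu\,c_\nu$ of $N_*e$ contributes
\[
\sum_{j<k}\int(U_j-U_k)\cdot(\varphi_j-\varphi_k)\,dc^0_{jk},
\]
with measures $c_{jk}^0\ge0$ that vanish unless $j$ and $k$ are both nodes. The remainder of $N_*e$ has mass at most $C\eps$, by \eqref{res} and \eqref{mult}. The same formula, applied to the coordinate vectors, shows that it contributes an exchange term of cost at most $C\eps$. This constant does not depend on $\mathcal N$.

\item[iv)]Derivatives of the $N_b$ multiply $\varphi^b-\varphi^*$, and give an exchange term of cost at most $C'\eta$. The derivative of $\chi$ multiplies $\varphi_1-\varphi^*$. Since $|u-h(x)|\le C\delta$ on $\supp\chi$, the corresponding cost is at most $C\eps+C'\eta$, by \eqref{mult}.
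\end{itemize}

On the right of (R1), replace $\varphi$ by $\varphi_j$ on $B_j$. The error is an exchange term of cost at most $C\delta+C'\eta$, and we may assume $\delta\le\eps$.

Now fix $\eta\le\eps$ so small that $C'\eta\le\eps$. With $s_j=\int_{B_j(x)}(f-\lambda u)\,d\rho_x$, we have proved
\begin{multline}\label{ident}
\sum_j\int_D(F_j:\nabla\varphi_j-s_j\cdot\varphi_j)\,dx+\sum_{j<k}\int(U_j-U_k)\cdot(\varphi_j-\varphi_k)\,dc_{jk}^0\\
+\sum_{j<k}\int(\varphi_j-\varphi_k)\cdot d\mu_{jk}=0,
\end{multline}
where the last term has cost at most $C\eps$.

\step{IV} We replace the measures in \eqref{ident} by functions. Put
\[
\mathcal R(\psi)=\sum_j\int_D(F_j:\nabla\psi-s_j\cdot\psi)\,dx .
\]
This is a bounded functional on $H^1$. Taking all the $\varphi_j$ equal in \eqref{ident} shows that it vanishes on $H^1_{\Gamma_0}$. Applying \eqref{ident} to $(\varphi_j-\varphi_1)$ shows that, for an arbitrary smooth family, the left side of \eqref{ident} equals $\mathcal R(\varphi_1)$.

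With a standard mollifier $k_t$, let
\[
P_t\psi(x)=\frac{\int_Dk_t(x-y)\psi(y)\,dy}{\int_Dk_t(x-y)\,dy}.
\]
Since $D$ is Lipschitz, these operators are uniformly bounded on $H^1(D)$, and $\|P_t\psi-\psi\|_{L^2}\le Ct\|\psi\|_{H^1}$. So for each fixed bounded functional $L$ on $H^1$, we have $L(P_t\psi-\psi)\to0$ uniformly on bounded sets. The adjoint $P_t^*$ turns measures on $\overline D$ into bounded functions. It preserves positivity and total mass, and moves mass by at most $t$.

Take any $H^1$ family with $\varphi_1\in H^1_{\Gamma_0}$, and use the smooth family $(P_t\varphi_j)$. The temperatures of the nodes are constant. It follows that \eqref{ident} holds with $c_{jk}^0$ and $\mu_{jk}$ replaced by
\[
\tilde c_{jk}=P_t^*c^0_{jk},\qquad\tilde\mu_{jk}=P_t^*\mu_{jk},
\]
up to an error $o(1)\|(\varphi_j)\|_{H^1}$ as $t\to0$. For small $t$ we also have
\[
\sum_{j<k}\int_D|\tilde\mu_{jk}|\,(|U_j-U_k|+t)\,dx\le C\eps .
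\]

Consider the system with coefficients \eqref{hat} and couplings
\[
c_{jk}=\tilde c_{jk}+c_{jk}',\qquad c_{jk}'=\frac{|\tilde\mu_{jk}|}{|U_j-U_k|+t}.
\]
It is attainable by Proposition \ref{attain}. Let $w$ be its solution, and let $\|\cdot\|$ be the norm given by the quadratic part of \eqref{sys}. This norm controls the $H^1$ norm with a constant independent of $t$. We may therefore fix $t$ so that the error above is at most $\eps\|\varphi\|$.

Subtract the smoothed identity from the weak form of the system, evaluated at $U=(U_j)$. Up to that error, the residual is
\begin{multline*}
\sum_j\int_D(\nabla U_j\hat A_j-F_j):\nabla\varphi_j+\sum_j\int_D\bigl(\hat\theta_j(\lambda U_j-f)+s_j\bigr)\cdot\varphi_j\\
+\sum_{j<k}\int_D\bigl(c'_{jk}(U_j-U_k)-\tilde\mu_{jk}\bigr)\cdot(\varphi_j-\varphi_k).
\end{multline*}

In the first sum write
\[
\nabla U_j\hat A_j-F_j=(\nabla U_jA_j-\sigma_j)+(\sigma_j-F_j)+\tau_j\nabla U_j-\omega(\eps)\nabla U_jA_j .
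\]
The first three terms contribute at most $C\eps\|\varphi\|$, by \eqref{slopes}, \eqref{flux} and \eqref{e1}, respectively. The fourth contributes at most $C\omega(\eps)\|\varphi\|$, because
\[
\sum_j\int_D\nabla U_jA_j:\nabla U_j\le2\tr e(Z)+2\eps^2 .
\]
The second sum is at most $C\eps\|\varphi\|$. This follows from $|u-U_j|\le C\eta$ on $B_j$, from $|U_j|\le C(1+\max_b|\xi_b|)$ on $D$, and from \eqref{e1}. In the third sum we have $c_{jk}'|U_j-U_k|\le|\tilde\mu_{jk}|$, so it is at most
\[
2\Bigl(\sum_{j<k}\int_D|\tilde\mu_{jk}|(|U_j-U_k|+t)\Bigr)^{1/2}\|\varphi\|\le C\sqrt\eps\,\|\varphi\| .
\]

Taking $\varphi=U-w$ gives
\[
\|U-w\|\le C\bigl(\sqrt\eps+\omega(\eps)\bigr).
\]
The measures $\sum_j(x,U_j)_\#(\hat\theta_j^\gamma\,dx)$ arise from $\rho_\gamma$ by moving mass a distance at most $C\eps$ and changing a mass of at most $C\eps$. Since $\|\cdot\|$ controls $\sum_j\int\hat\theta_j|\cdot|^2$, the distribution of our attainable system converges to $(\rho_\alpha,\rho_\beta)$ as $\eps\to0$. By \eqref{e1}, its masses are strictly smaller than $q_\alpha$ and $q_\beta$.

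\step{V} We have found open designs $(O,a)$ whose distributions converge to $(\rho_\alpha,\rho_\beta)$ and which use slightly less than the prescribed amount of each phase. It remains to make them classical.

Exhaust $O$ by sets $O_k=W_k\cap D$, where $W_k\supset\overline{\Gamma_0}$ is smooth and has boundary transversal to all faces of $D$. Each $O_k$ is Lipschitz and has finitely many components. Restricting the state of $O$ gives an upper bound for the minimal energies. Weak convergence on each fixed $O_k$ gives the matching lower bound. By strict convexity the states converge in $L^2$, so the distributions converge.

Fix a large $k$. Since $q_\alpha+q_\beta<|D|$, we can put the missing material in a Lipschitz subset of $D$ at positive distance from $O_k$. Join all components by thin tubes in $D$, and adjust the added set so that both volumes are exact. The result is a classical design.

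As the tubes shrink, its state on $O_k$ converges to the previous one. This follows from the same energy argument, with a Sobolev extension used for the upper bound. The added volume tends to zero along our approximation, and all states lie in $Q$. A diagonal argument completes the proof.
\end{proof}

\section{Two applications}\label{sec:ex}

\subsection{Prismatic design regions}

When one direction is free, the sheets can be stacked along it, and only the bounds \eqref{wiener} matter.

\begin{theorem}\label{prism}
Assume {\rm(A1)--(A4)}. Let $D=D'\times(0,1)$ and $\Gamma_0=\Gamma'\times(0,1)$, and let $f,h,g_\alpha,g_\beta$ be independent of $x_d$. Then $\inf\mathcal I$ equals the minimum of $\mathcal J$ over all finite measures $(\rho_\alpha,\rho_\beta,\sigma,e)$ on $\overline{D'}\times Q$ such that:
\begin{itemize}
\item[\rm i)] $\rho_\gamma\ge0$ has mass $q_\gamma$, and the marginal of $\rho$ on $\overline{D'}$ is at most Lebesgue measure;
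\item[\rm ii)] {\rm(R1)} holds with $D'$ and $\Gamma'$ in place of $D$ and $\Gamma_0$;
\item[\rm iii)] $\begin{pmatrix}(\alpha\rho_\alpha+\beta\rho_\beta)I_{d-1}&\sigma^T\\ \sigma&e\end{pmatrix}\ge0$.
\end{itemize}
\end{theorem}

\begin{proof}
Given a relaxed design, integrate out $x_d$ and discard the last column of $\sigma$. Test functions independent of $x_d$ give ii), while \eqref{wiener} gives i) and iii). The cost is unchanged.

Conversely, take the product of a feasible quadruple with $dx_d$. Append a zero column to $\sigma$, and set
\[
\mA=(\alpha\rho_\alpha+\beta\rho_\beta)(I-e_d\otimes e_d).
\]
Integration of ii) in $x_d$ gives (R1), and \eqref{layers} gives (R2). Theorem \ref{main} completes the proof.
\end{proof}

This is a linear semidefinite program in measures, for any number of states. No convexity of $g_\alpha$ or $g_\beta$ is required. The proof also shows that multi-valued limits do occur, since any convex combination of feasible measures can be recovered.

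\subsection{Crossing sheets}

In general, sheets restrict each other. The following bound is of Hashin--Shtrikman type.

\begin{lemma}\label{cross}
Let $(\theta_j^\alpha,\theta_j^\beta,A_j)_{j=1,2}\in\K_2$, and put $\Delta_j=\kappa_jI-A_j$. For every orthonormal basis $(n_i)$ of $\R^d$,
\[
\kappa_1\kappa_2\le\beta\sum_{i=1}^d(\Delta_1n_i\cdot n_i)^{1/2}(\Delta_2n_i\cdot n_i)^{1/2}.
\]
\end{lemma}

\begin{proof}
Take a layout from the definition of $\K_2$. In the cell problem, bound $(a_j+\tau)|\nabla w|^2$ by $(\beta+\tau)|\nabla w|^2$ and minimize in Fourier variables. This gives
\[
\sum_{k\ne0}\frac{(k\cdot n_i)^2}{|k|^2}|\widehat{a_j}(k)|^2\le(\beta+\tau)\Bigl(\int_\T a_j+\tau-A_jn_i\cdot n_i\Bigr).
\]
Since $a_1a_2=0$, Parseval's identity yields
\[
\int_\T a_1\int_\T a_2\le\sum_{k\ne0}|\widehat{a_1}(k)||\widehat{a_2}(k)| .
\]
Insert $1=\sum_i(k\cdot n_i)^2/|k|^2$, apply the Cauchy--Schwarz inequality for each $i$, and let $\tau\to0$.
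\end{proof}

\begin{theorem}\label{nonconvex}
For $d=3$ and $m=2$ there are data satisfying {\rm(A1)--(A3)} for which the set of relaxed designs is not convex.
\end{theorem}

\begin{proof}
\step{I} Let $D=(0,1)^3$ and $q_\alpha+q_\beta=\frac13$, and put $\kappa=3(\alpha q_\alpha+\beta q_\beta)$. Consider the slabs
\[
P_j=\{x\in D:\tfrac13<x_j<\tfrac23\},\qquad j=1,2 .
\]
Let $\Gamma_0$ consist of the face of $P_1$ in $\{x_2=0\}$, where $h=(1,1)$, and the face of $P_2$ in $\{x_1=0\}$, where $h=(-1,-1)$. Let $f=(0,\delta\cos\pi x_3)$.

Define $c$ and $b$ on $[0,1]$ by
\[
-\kappa c''+\lambda c=0,\qquad-\kappa b''+(\kappa\pi^2+\lambda)b=1,
\]
with $c(0)=1$ and $b(0)=c'(1)=b'(1)=0$. Then $c>0$ on $[0,1]$, $c'<0$ on $[0,1)$, and $b>0$ on $(0,1]$. Put
\begin{align*}
U^1&=\bigl(c(x_2),\ c(x_2)+\delta b(x_2)\cos\pi x_3\bigr),\\
U^2&=\bigl(-c(x_1),\ -c(x_1)+\delta b(x_1)\cos\pi x_3\bigr).
\end{align*}
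For small $\delta>0$ we have $0<U_i^1\le1$ and $-1\le U_i^2<0$ on $\overline D$.

The function $U^j$ solves \eqref{state} in $P_j$ with conductivity $\kappa$, with the Dirichlet condition on its own face. It is independent of $x_j$. By \eqref{layers}, the measures
\[
\rho^j_\gamma=3q_\gamma\,(x,U^j)_\#(1_{P_j}dx)
\]
therefore form a relaxed design for each $j$.

\step{II} Suppose that the midpoint of these two designs is also a relaxed design. Its measures $\mA$ and $\sigma$ live on the two graphs. Denote their densities over $P_j$ by $A^j$ and $\sigma^j$. By \eqref{wiener}, $A^j\le\frac\kappa2I$.

Let $\zeta$ be smooth and nondecreasing, equal to $1$ near the range of $U_i^1$ and to $0$ near the range of $U_i^2$. In the $i$-th component of (R1), use
\[
\varphi=\zeta(u_i)(U_i^1-1)+(1-\zeta(u_i))(U_i^2+1).
\]
This function vanishes on $\Sigma$. It depends on $u$ only through $u_i$, and is nonincreasing in $u_i$. Using the equations for $U^j$, we get
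\begin{equation}\label{need}
\sum_j\int_{P_j}\sigma_i^j\cdot\nabla U_i^j\ge\frac\kappa2\sum_j\int_{P_j}|\nabla U_i^j|^2 .
\end{equation}

Next use $\varphi=s\,\psi(x)\vartheta((u_i-U_i^j(x))/s)$, where $0\le\psi\in C_c^1(D)$, $\vartheta\in C_c^1(\R)$ and $\vartheta'(0)=1$. Letting $s\to0$ gives
\[
\int_{\{u_i=U_i^j(x)\}}\psi\,de_{ii}=\int_{P_j}\psi\,\sigma_i^j\cdot\nabla U_i^j\,dx .
\]
Thus the density of $e_{ii}$ on the $j$-th graph is at most $\sigma_i^j\cdot\nabla U_i^j$. Positivity of the block matrix then implies
\[
\sigma_i^j\cdot\nabla U_i^j\le A^j\nabla U_i^j\cdot\nabla U_i^j .
\]

Together with \eqref{need}, this shows that $\Delta_j=\frac\kappa2I-A^j\ge0$ annihilates $\nabla U_1^j$ and $\nabla U_2^j$ almost everywhere in $P_j$. These two vectors span $e_j^\perp$. At almost every point of $P_1\cap P_2$, apply (R2) to the sets $\{u_1>0\}$ and $\{u_1<0\}$. Lemma \ref{cross}, in the coordinate basis, gives $\kappa^2/4\le0$. This is a contradiction.
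\end{proof}

\begin{remark}
With the averaged measures $\mA$, $\sigma$ and $e$, the midpoint above satisfies (R1) and the bounds \eqref{wiener}. Each of its two sheets can be realized by layers on its own. It fails only because the sheets cannot cross without loss. The joint constraint (R2) therefore cannot be replaced by a bound on each sheet and on the total volume.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{ACDP} E. Acerbi, V. Chiad\`o Piat, G. Dal Maso, D. Percivale, An extension theorem from connected sets, and homogenization in general periodic domains, \emph{Nonlinear Anal.} 18 (1992), 481--496.
\bibitem{All92} G. Allaire, Homogenization and two-scale convergence, \emph{SIAM J. Math. Anal.} 23 (1992), 1482--1518.
\bibitem{All02} G. Allaire, \emph{Shape Optimization by the Homogenization Method}, Springer, 2002.
\bibitem{ABFJ} G. Allaire, E. Bonnetier, G. Francfort, F. Jouve, Shape optimization by the homogenization method, \emph{Numer. Math.} 76 (1997), 27--68.
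\bibitem{AIR} D. Andreakis, F. Iurlano, F. Rindler, Shape optimization of light structures with general Hooke's laws, arXiv:2609.08732.
\bibitem{BIR} J.-F. Babadjian, F. Iurlano, F. Rindler, Shape optimization of light structures and the vanishing mass conjecture, \emph{Duke Math. J.} 172 (2023), 43--103.
\bibitem{Ber} J.-M. Bernard, Density results in Sobolev spaces whose elements vanish on a part of the boundary, \emph{Chin. Ann. Math. Ser. B} 32 (2011), 823--846.
\bibitem{BHR} C. de Boor, K. H\"ollig, S. Riemenschneider, \emph{Box Splines}, Springer, 1993.
\bibitem{BB} D. Bucur, G. Buttazzo, \emph{Variational Methods in Shape Optimization Problems}, Birkh\"auser, 2005.
\bibitem{BDM} G. Buttazzo, G. Dal Maso, Shape optimization for Dirichlet problems: relaxed formulation and optimality conditions, \emph{Appl. Math. Optim.} 23 (1991), 17--49.
\bibitem{CS} M. Camar-Eddine, P. Seppecher, Closure of the set of diffusion functionals with respect to the Mosco-convergence, \emph{Math. Models Methods Appl. Sci.} 12 (2002), 1153--1176.
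\bibitem{CD} A. Chambolle, F. Doveri, Continuity of Neumann linear elliptic problems on varying two-dimensional bounded open sets, \emph{Comm. Partial Differential Equations} 22 (1997), 811--840.
\bibitem{Ch} D. Chenais, On the existence of a solution in a domain identification problem, \emph{J. Math. Anal. Appl.} 52 (1975), 189--219.
\bibitem{EKV} M. Erceg, P. Kun\v stek, M. Vrdoljak, Hybrid optimization techniques for multi-state optimal design problems, arXiv:2602.16592.
\bibitem{Fed} H. Federer, \emph{Geometric Measure Theory}, Springer, 1969.
\bibitem{KR} M. Korda, R. R\'ios-Zertuche, The gap between a variational problem and its occupation measure relaxation, arXiv:2205.14132.
\bibitem{MK} V. A. Marchenko, E. Ya. Khruslov, \emph{Homogenization of Partial Differential Equations}, Birkh\"auser, 2006.
\bibitem{MT} F. Murat, L. Tartar, Calcul des variations et homog\'en\'eisation, in \emph{Les m\'ethodes de l'homog\'en\'eisation: th\'eorie et applications en physique}, Eyrolles, 1985, 319--369.
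\bibitem{Rai} U. Raitums, On the local representation of G-closure, \emph{Arch. Ration. Mech. Anal.} 159 (2001), 213--234.
\end{thebibliography}

\end{document}
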